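# Observation-Time Thresholds for Hawkes Processes with Deep Latent Confounder Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent confounders of a Hawkes process can be discovered recursively, with observed subprocesses serving as their surrogates. We determine how long the process must be observed for this to be possible. Consider a $b$-ary hierarchy of latent subprocesses above $p$ observed ones, with edge weight $a$, a common decay function and background intensity $\mu$. We prove that polylogarithmic time suffices for every $\mu$ if and only if $ba^2\ge1$, and for some $\mu$ if and only if $ba>1$. Between these thresholds the answer depends on $\mu$, although no correlation does. For large $\mu$, the optimal time is $p^{2\log_b(1/(ba^2))}$ up to logarithmic factors, and cross-covariances attain it. For small $\mu$, every polynomial statistic of bounded degree still needs that much time, whereas a detector of individual latent events needs only $O(\log^2p)$.

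## 1 Introduction

Event sequences that are recorded together often share causes that are not recorded. Jin & Huang (2025) study this problem for multivariate Hawkes processes. Assuming a common decay function and a symmetric path condition, they detect a latent confounder from a rank deficiency in cross-covariances. They then represent it by an observed surrogate and repeat the search one level higher.

Their analysis uses exact covariances and places no limit on depth. In their experiments, however, latent structures need more data, which they attribute to attenuation along latent paths. This leaves two questions. How much of that cost is unavoidable? And do second-order statistics incur more of it than necessary?

We answer both questions for homogeneous trees with observed leaves, the basic family on which the recursion runs to arbitrary depth. Our contributions are:

- We prove a lower bound for all estimators, including those that see exact event times. Pooled surrogates match it up to logarithmic factors. At high background intensity, second-order statistics are therefore essentially optimal.
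- We show that the same barrier holds at every background intensity for polynomial statistics of any fixed degree.
- We break the barrier at small constant background intensity. A recursive detector reduces the time from polynomial to $O(\log^2p)$ whenever $ba>1$, and this condition is necessary.

## 2 Related Work

**Hawkes Processes.** When all subprocesses are observed, sparse networks with weak interactions are recoverable in time of order $\log p$, which is optimal (Linkerhägner et al., 2026). Mossel & Sridhar (2026) obtain polylogarithmic time without stationarity. Higher cumulants are used by Achab et al. (2018), and by Jung & Lee (2026) in the presence of a common signal. We know of no earlier matching bounds for a latent hierarchy.

**Latent Trees.** The two thresholds are familiar from Markov models on trees with independent samples. The value $ba^2=1$ is the Kesten–Stigum threshold (Kesten & Stigum, 1966). It separates polylogarithmic from polynomial sample size for Ising trees (Mossel, 2004) and Gaussian trees (Mossel et al., 2013). Large alphabets allow reconstruction beyond it (Mossel, 2001), and tree recovery arbitrarily close to the percolation threshold $ba=1$ (Mossel et al., 2011). These are the closest earlier results.

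We borrow several ideas from this literature: level-by-level recovery (Mossel, 2004), averaging over leaves (Roch, 2009), voting across blocks of levels (Mossel, 2001), and the principle that enough noise makes the Kesten–Stigum bound tight (Janson & Mossel, 2004). Koehler & Mossel (2022) and Huang & Mossel (2024) prove low-degree barriers for estimating the root.

Those theorems do not cover Hawkes processes, for two reasons. A cascade can place arbitrarily many events at one node, so likelihood ratios are unbounded. Random delays also accumulate, so there are no aligned samples on which to vote. The main technical work below addresses these two obstacles.

## 3 Hawkes Process-Based Latent Hierarchy Model

### 3.1 Multivariate Hawkes Process

Fix an integer $b\ge2$, a weight $a\in(0,1)$ and a background intensity $\mu>0$. The decay function $w$ is a probability density of bounded variation supported on $[0,1]$, such as a truncated exponential. On a rooted tree, the root has intensity $\mu$, and every other node $v$ has intensity

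$$\lambda_v(t)=\mu+a\int_{-\infty}^t w(t-s)\,dN_{\mathrm{pa}(v)}(s).\tag{1}$$

We use the cluster representation of this stationary process (Hawkes & Oakes, 1974). *Immigrant* events arrive at each node at rate $\mu$. An event at time $s$ independently produces, at each child node, a Poisson process of children with intensity $aw(\cdot-s)$. An event together with its descendants is its *family*.

### 3.2 Model Definition

**Definition 3.1 (Latent Hierarchy).** A latent hierarchy is the process (1) on a complete $b$-ary tree of height $h$. Its $p=b^h$ leaves, which have height zero, are labelled and observed. All other nodes are latent.

Every latent node is a confounder, and all paths from it to the leaves have equal length and latent interiors. Thus the excitation assumption and the symmetric acyclic path condition of Jin & Huang (2025) hold. We do not use rank faithfulness.

**Definition 3.2 (Observation Time).** $T^*$ is the infimum of those $T$ for which some randomized estimator recovers every tree with probability at least $2/3$. The estimator knows $a,b,\mu,w$ and sees all leaf events in $[0,T]$.

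Write $\theta=ba^2$ and $\gamma=2\log_b(1/\theta)$, so that $\theta^{-2h}=p^\gamma$. The parameters stay fixed and $h$ is large. Unless stated otherwise, positive constants $c,C$ may depend on $a,b,\mu,w$.

## 4 Observation Time in Partially Observed Hawkes Processes

### 4.1 The Limit of Second-Order Statistics

An event at height $k$ has on average $a^k$ descendants at one leaf, and $(ab)^k$ at all leaves together. This suggests pooling the leaves into one surrogate.

**Theorem 4.1 (Recovery from Pooled Surrogates).** *For every $\mu>0$,*

$$T^*\le Ch^2\Big(\sum_{j=0}^h\theta^{-j}\Big)^2.$$

*The estimator uses only estimated cross-covariances of pooled bin counts.*

The bound is $O(h^2)$ for $\theta>1$, $O(h^4)$ for $\theta=1$ and $O(h^2p^\gamma)$ for $\theta<1$. The next theorem shows that the exponent $\gamma$ cannot be improved in general.

**Theorem 4.2 (Lower Bound for All Estimators).** *Let $\theta<1$. There is a finite $\mu_1=\mu_1(a,b,w)$, equal to zero when $ab\le1$, such that $T^*\ge ch^{-3}p^\gamma$ whenever $\mu>\mu_1$.*

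The proof cuts overcrowded families out of a cascade and hides them among equally overcrowded families of immigrants. What remains has small enough multiplicities for a second-moment calculation.

For moment statistics, no condition on $\mu$ is needed.

**Theorem 4.3 (Lower Bound for Moments of Any Fixed Order).** *Let $\theta<1$, $\mu>0$ and $D\in\mathbb N$. There are two distinct trees, indexed by $0$ and $1$, with the following property. If $h\le T\le p^\gamma/h$, then every polynomial $P$ of degree at most $D$ in the observed counts, for any finite binning of $[0,T]$, satisfies*

$$|\mathbb E_1P-\mathbb E_0P|\le C_D\sqrt{hT/p^\gamma}\,\sqrt{\operatorname{Var}_0P}.$$

In particular, when $T=o(p^\gamma/h)$, every linear combination of empirical cross-covariances changes by a vanishing fraction of its standard deviation. This holds for all bin widths and lags.

### 4.2 Beyond Second-Order Statistics

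**Theorem 4.4 (Recovery at Low Background Intensity).** *Let $ab>1$. There is $\mu_0=\mu_0(a,b,w)>0$ such that $T^*\le Ch^2$ whenever $0<\mu\le\mu_0$.*

The constant $\mu_0$ does not depend on $h$. Cascades from different events of one deep node therefore overlap in time at the leaves. Our detector separates them by correcting its timing after each block of levels.

**Corollary 4.5 (Two Sharp Thresholds).** *$T^*$ is polylogarithmic in $p$ for every $\mu$ if and only if $ba^2\ge1$. It is polylogarithmic for some $\mu$ if and only if $ba>1$.*

This follows from Theorems 4.1, 4.2 and 4.4, which give the following values of $T^*$.

| Edge weight | Small $\mu$ | Large $\mu$ |
|---|---|---|
| $a\ge b^{-1/2}$ | polylogarithmic | polylogarithmic |
| $b^{-1}<a<b^{-1/2}$ | $O(\log^2p)$ | $p^{\gamma+o(1)}$ |
| $a\le b^{-1}$ | $p^{\gamma+o(1)}$ | $p^{\gamma+o(1)}$ |

For example, take $b=2$ and $a=0.6$. Lowering $\mu$ from one constant to another reduces $T^*$ from about $p^{0.95}$ to $O(\log^2p)$. Yet every covariance is proportional to $\mu$, so the two models have identical population correlations, canonical correlations and rank constraints.

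## 5 Surrogate-Based Discovery Algorithm

Both upper bounds use one algorithm. A *surrogate* for a node $v$ is a statistic $f_v$ computed from the subtree below $v$, its leaf events in a window of length $O(h)$, and an independent random seed. We require its conditional law given $N_v$ to be the same for all nodes of the same height.

For $v$ of height $k$, let $g_k(s)$ be the change in $\mathbb Ef_v$ when one event, with its family, is added to the parent of $v$ at time $s$. Put $I_k=\mu\int g_k^2$.

**Algorithm 1 (Level-by-Level Discovery).** Start from the leaves. For $k=0,\dots,h-2$:

1. Evaluate the surrogates of all nodes of height $k$ on windows separated by gaps of length $h$.
2. Estimate every $\mathbb E[f_vf_{v'}]$ by a median of means.
3. Group each node with the $b-1$ others having the largest estimates, and give each group a latent parent.

Finally, join the remaining $b$ nodes to a root.

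**Lemma 5.1 (From Surrogates to Structure).** *If $I_k>0$ and $\mathbb Ef_v^4\le RI_k^2$ at every height $k\le h-2$, where $R\ge1$, then $T^*\le CRh^2$.*

Lemma 5.1 and Theorem 4.1 are proved in Appendix B. Theorems 4.2, 4.3 and 4.4 are proved in Appendices C, D and E.

## 6 Conclusion and Future Work

Attenuation imposes a polynomial cost on moment statistics exactly when $ba^2<1$. The cost is unavoidable at high background intensity. At low intensity it is avoidable exactly when $ba>1$.

We have not determined $T^*$ for $\mu$ between $\mu_0$ and $\mu_1$, nor the optimal logarithmic factors. The upper bounds assume known, homogeneous parameters, and we make no claim about the cost of computing the tuning constants in Theorem 4.4. Removing these restrictions would be needed for a practical method.

# Appendix

## A Preliminaries for the Proofs

We use three facts about a Poisson process $\xi$ with intensity measure $\nu$ (Last & Penrose, 2017, Chapters 4, 18 and 19). Write $\nabla_xF=F(\xi+\delta_x)-F(\xi)$.

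- **Mecke formula.** The expected sum of $F(x_1,\dots,x_n,\xi)$ over distinct points of $\xi$ is $\int\mathbb EF(x_1,\dots,x_n,\xi+\sum_i\delta_{x_i})\,d\nu^n$.
- **Fock identity.** For square-integrable $F$, $\operatorname{Var}F=\sum_{n\ge1}\frac1{n!}\int(\mathbb E\nabla^nF)^2d\nu^n$.
- **Perturbation formula.** For finite intensities $\nu_\sigma=(1-\sigma)\nu_0+\sigma\nu_1$ and bounded $F$, $\frac d{d\sigma}\mathbb E_\sigma F=\int\mathbb E_\sigma\nabla_xF\,d(\nu_1-\nu_0)$.

**Lemma A.1 (Branching Moments).** *Let $W_j$ be a Galton–Watson process with $W_0=1$ and Poisson$(m)$ offspring. Put $G_j=\sum_{i=0}^jm^i$. Then $\mathbb EW_j^r\le C_rm^jG_j^{r-1}$ for all integers $r\ge1$.*

*Proof.* We induct on $r$, the case $r=1$ being clear. The $i$th cumulant of $W_{j+1}$ is $m\mathbb EW_j^i$. In the moment–cumulant formula, a partition with $n\ge2$ blocks therefore contributes at most $Cm^{n(j+1)}G_j^{r-n}$. Hence

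$$\mathbb EW_{j+1}^r\le m\mathbb EW_j^r+Cm^{2(j+1)}G_{j+1}^{r-2}.$$

Divide by $m^{j+1}$ and sum over $j$. ∎

Let $Z_j$ count the descendants of one event at a specified node $j$ steps lower, and let $Y_j$ count them at all such nodes. Lemma A.1 and Cauchy–Schwarz give

$$\mathbb EZ_j^r\le C_ra^j,\qquad ca^j\le\mathbb P(Z_j>0)\le a^j,\qquad \mathbb EY_j^r\le C_r(ab)^{rj}\ \text{ if }ab>1.\tag{2}$$

These constants depend only on $a,b,r$. Starting from $n$ events multiplies the $r$th moment bounds by at most $n^r$.

## B Proofs of Lemma 5.1 and Theorem 4.1

**Proof of Lemma 5.1.** Let $v$ have height $k$, and let $v_j$ be its ancestor $j$ steps up. The variables

$$H_j=\mathbb E[f_v\mid N_{v_j}]=\mathbb E[f_v\mid N_{v_j},N_{v_{j+1}},\dots]$$

form a reverse martingale. Suppose $v'$ has height $k$ and its lowest common ancestor with $v$ is $v_j$. Conditional independence and symmetry give $\mathbb E[f_vf_{v'}]=\mathbb EH_j^2$. This is nonincreasing in $j$, so siblings exceed all other pairs by at least $\mathbb E(H_1-H_2)^2$.

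Let $\xi$ be the immigrants at $v_1$, and put $X=\int g_k(s)(\xi(ds)-\mu\,ds)$. The Mecke formula gives $\mathbb E[f_vX]=I_k=\mathbb EX^2$. Also $\mathbb E[f_vX]=\mathbb E[H_1X]$, and $X$ is independent of $H_2$. Cauchy–Schwarz now gives $\mathbb E(H_1-H_2)^2\ge I_k$.

Families last at most $h$ time units, so the windows are independent. The mean of $\lceil100R\rceil$ copies of $f_vf_{v'}$ has error at most $I_k/3$ with probability at least $0.9$. The median of $Ch$ such means fails with probability at most $1/(3p^2)$. The true tree has at most $p^2$ pairs of nodes of equal height. When all their estimates are accurate, the algorithm is correct by induction on $k$. It uses $O(Rh)$ windows of length $O(h)$. ∎

**Proof of Theorem 4.1.** Let $f_v$ be the centered number of events in $[0,2h]$ at all leaves below $v$. For $s\in[0,h]$ we have $g_k(s)=a(ab)^k$. Thus $I_k\ge chb^k\theta^k$.

For $r\ge2$, the cumulant $\kappa_r$ of $f_v$ is the $r$th moment of one immigrant's contribution, integrated against the immigrant intensity. Only times in $[-h,2h]$ matter. An immigrant $i$ steps above $v$ contributes at most $\mathbb EZ_i^r\,\mathbb EY_k^r\le Ca^i\mathbb EY_k^r$. With $G_j=\sum_{i\le j}(ab)^i$, it follows that

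$$\kappa_r\le Ch\sum_{j=0}^kb^{k-j}\mathbb EY_j^r\le Chb^k\sum_{j=0}^ka^jG_j^{r-1}.$$

If $ab\le1$, the last sum is bounded. If $ab>1$, then $a^jG_j\le C\theta^j$ and $G_j^2\le Cb^k\theta^k$. In either case, with $S=\sum_{j\le k}\theta^j$,

$$\mathbb Ef_v^4=\kappa_4+3\kappa_2^2\le C(hb^kS)^2\le C\Big(\sum_{j=0}^h\theta^{-j}\Big)^2I_k^2.$$

Apply Lemma 5.1. ∎

## C Proof of Theorem 4.2

**Step 1: Marked events.** An integer $k_0\ge0$ and a constant $M\ge1$ will be chosen in Step 3. The *level* of a node is its height minus $k_0$. Put $M_i=M\theta^{-i/3}$. We classify events from the bottom up.

- An event of level $0$ is *marked* if its family contains an observed event.
- The *core* of an event of positive level consists of the event and the cores of its unmarked children of positive level. The event is *marked* if, for some $i$, its core has more than $M_i$ events at a node of level $i$.

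Let $\alpha_k$ be the probability that an event of level $k$ is marked. The core of a set $x$ of events at one node is the union of their cores. It *overflows* if, for some $i$, it has more than $3M_i$ events at a node of level $i$.

Let $x$ have $n\ge1$ events and level $k$. Let $z$ lie $j\ge1$ steps lower, at level $i\ge1$. For $q\in\{1,3\}$ and any integer $r\ge1$, we claim

$$\mathbb P(\text{the core of }x\text{ has more than }qM_i\text{ events at }z)\le C_rn^{r+q+1}a^{(q+1)j}M_i^{-r}.\tag{3}$$

Each child of $x$ contributes at most $M_i$ core events at $z$. The event in (3) thus requires $q+1$ different children whose families reach $z$. It also requires the total number $Z$ of descendants at $z$ to exceed $M_i$. By the Mecke formula, its probability is at most

$$M_i^{-r}(an)^{q+1}\,\mathbb E\big[(Z+X_0+\dots+X_q)^rX_0\cdots X_q\big],$$

where the $X$'s are copies of $Z_{j-1}$, independent of each other and of $Z$. Now (2) gives (3).

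Summing (3) over $z$, with $n=q=1$ and $r=4$, yields

$$\alpha_k\le C_0M^{-4}\theta^k\quad(k\ge1),\qquad C_0=C_0(a,b).\tag{4}$$

Next take $q=3$ and fix $r$ with $\theta^{r/3}\le ba^4$. At the node of $x$ itself, use $\mathbf 1\{n>3M_k\}\le n^rM_k^{-r}$. This gives

$$\mathbb P(\text{overflow})\le Ckn^{r+4}(ba^4)^k.\tag{5}$$

**Step 2: Hiding a family among immigrants.** Let $x$ be a finite set of events at a node $u$ of level $k\ge1$. Its *trimmed output* is the set of its observed descendants, or the empty set if its core overflows. Let $\Xi_u$ be the marked immigrants strictly below $u$, with their families. At a node $z$ they have rate $\mu\alpha_z$, where $\alpha_z$ denotes the marking probability at its level.

By Poisson thinning, the marked and unmarked children of an event are independent. The event's core, and whether it is marked, depend only on the cores of the unmarked children. By induction, conditionally on the core of $x$, the marked children of core events form independent Poisson processes with intensities $\alpha_z\zeta_z$, where

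$$\zeta_z=a\sum_{s\,\in\,\text{core at }\mathrm{pa}(z)}w(\cdot-s).$$

Their families are independent and have the same law as those of marked immigrants. Every observed descendant of $x$ belongs to one of these families, because its ancestor at level $0$ is marked.

Given the core, adding the observed descendants of $x$ therefore amounts to raising the intensities of $\Xi_u$ from $\alpha_z\mu$ to $\alpha_z(\mu+\zeta_z)$. The likelihood ratio $\mathcal L_\zeta$ of this change satisfies

$$\mathbb E[\mathcal L_\zeta\mathcal L_{\zeta'}]=\exp\Big(\mu^{-1}\sum_z\alpha_z\langle\zeta_z,\zeta'_z\rangle\Big).$$

Replace $\mathcal L_\zeta$ by $1$ when the core overflows, and average over the core. Call the result $L_u(x)$. It has mean one. For any function of the observed events, adding the trimmed output of $x$ has the same effect on its expectation as multiplying it by $L_u(x)$.

**Step 3: The second moment.** We choose $M$ and $k_0$ so that

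$$\mathbb E(L_u(x)-1)^2\le Ck\theta^k|x|^2.\tag{6}$$

Take two independent cores started from $n$ and $n'$ events at $u$, with counts $n_y,n'_y$ at each node $y$. Since $\langle\zeta_z,\zeta'_z\rangle\le a^2\|w\|_2^2n_{\mathrm{pa}(z)}n'_{\mathrm{pa}(z)}$, the exponent in Step 2 is at most

$$O=\beta\sum_y\theta^{\mathrm{level}(y)}n_yn'_y,\qquad \beta=\frac{\|w\|_2^2(\alpha_0+C_0M^{-4})}{\mu}.$$

Define $A_k(n,n')=\mathbb E[(e^O-1);\ \text{neither core overflows}]$. Let $A_k^*$ be the same quantity when all starting events are conditioned to be unmarked. The left side of (6) is at most $A_k(|x|,|x|)$.

Both quantities vanish unless $n,n'\le3M_k$. Provided $\alpha_k\le1/2$, it follows that

$$A_k^*\le(1-\alpha_k)^{-6M_k}A_k\le e^{12M_k\alpha_k}A_k.$$

Suppose $A^*_{k-1}(n,n')\le\varepsilon_{k-1}nn'$ for all $n,n'$, with $\varepsilon_0=0$. At the $b$ child nodes, unconditioned starting events produce independent numbers of unmarked children, with means at most $an$ and $an'$. Hence

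$$1+A_k(n,n')\le e^{\beta\theta^knn'}(1+a^2\varepsilon_{k-1}nn')^b\le e^{(\beta\theta^k+\theta\varepsilon_{k-1})nn'}.$$

Using $e^t-1\le te^t$, both $A_k$ and $A_k^*$ are at most $\varepsilon_knn'$, where

$$\varepsilon_k=(\beta\theta^k+\theta\varepsilon_{k-1})\exp\big(9M_k^2(\beta\theta^k+\theta\varepsilon_{k-1})+12M_k\alpha_k\big).$$

Assume that

$$18M^2\beta\sum_{j\ge1}j\theta^{j/3}+12C_0M^{-3}\sum_{j\ge1}\theta^{2j/3}\le\log2.\tag{7}$$

By (4), this ensures $\alpha_k\le1/2$ for $k\ge1$. It also gives $\varepsilon_k\le2\beta k\theta^k$ by induction. Indeed, if that bound holds below $k$, the exponential factors up to step $k$ have product at most $2$, and the recursion without them has solution $\beta k\theta^k$. Thus (7) implies (6).

Condition (7) holds once $M^{-3}$ and $(M^2\alpha_0+C_0M^{-2})/\mu$ are small. In general, take $k_0=0$, fix $M$ large, and then take $\mu$ large. If $ab\le1$, the process $Y_j$ dies out, so $\alpha_0\to0$ as $k_0\to\infty$. For any $\mu>0$ we can then choose $M$ first and $k_0$ second.

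**Step 4: Two close trees.** Let $U$ be the set of $b^2$ nodes of height $h-2$ in a tree $\mathcal G_0$. Obtain $\mathcal G_1$ by exchanging two of them that have different parents, together with their subtrees. Call immigrants at the root and its children *top immigrants*. Only those in $[-h,T]$ affect the data.

A top immigrant sends a set $x_u$ of events to each $u\in U$, and $|x_u|$ has bounded moments of every order. In both models, replace the observed descendants of each $x_u$ by its trimmed output. By (5) and $ba^4=\theta^2/b$, this changes each law by at most

$$Ch(T+h)\theta^{2h}b^{-h}\tag{8}$$

in total variation.

Interpolate between the trimmed models by letting each top immigrant follow $\mathcal G_1$ with probability $\sigma$ and $\mathcal G_0$ otherwise. For a test $\psi$ with values in $[0,1]$, the perturbation formula and Step 2 give

$$\frac d{d\sigma}\mathbb E_\sigma\psi=\mu\,\mathbb E_\sigma\Big[\psi\int_{-h}^T\Gamma_t\,dt\Big],\qquad \Gamma_t=\sum_v(\mathsf E^1_{v,t}-\mathsf E^0_{v,t})\prod_{u\in U}L_u(x_u).$$

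Here $\mathsf E^i_{v,t}$ averages over the sets $(x_u)$ sent in $\mathcal G_i$ by a top immigrant at node $v$ and time $t$.

Expand the product as $\sum_{S\subseteq U}\prod_{u\in S}(L_u(x_u)-1)$. The terms with $|S|\le1$ cancel after summing over $v$, because each $u$ has one parent and one grandparent in both trees. Given $(x_u)$, each remaining term has at least two independent centered factors. So $\Gamma_t$ is centered, and (6) gives $\|\Gamma_t\|_2\le Ch\theta^h$.

Moreover, $\Gamma_t$ depends only on marked immigrants in $[t,t+h]$, whose law does not involve $\sigma$. Values at times more than $h$ apart are independent. Therefore

$$\Big|\frac d{d\sigma}\mathbb E_\sigma\psi\Big|\le C\sqrt{h(T+h)}\;h\theta^h.$$

Take $T=ch^{-3}\theta^{-2h}$ with $c$ small. Together with (8), this bounds the total variation distance between the original laws by less than $1/3$. No estimator can then succeed with probability $2/3$ on both trees. ∎

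## D Proof of Theorem 4.3

Use the two trees of Appendix C, without trimming. Norms are taken in $L^2$ over powers of $\{\text{leaves}\}\times[0,T]$.

**Step 1: Reduction to cumulants.** Let $\kappa_j$ be the $j$th factorial cumulant density under $\mathcal G_1$ minus that under $\mathcal G_0$. Let $m_n$ be the sum, over partitions of $\{1,\dots,n\}$, of the corresponding tensor products of the $\kappa_j$.

Let $B_i$ be the bins, and let $z(\cdot)$ equal $z_i$ on $B_i$. As formal power series, the ratio of the two expectations of $\prod_i(1+z_i)^{N(B_i)}$ is $1+\sum_n\frac1{n!}\int m_nz^{\otimes n}$. The operator $\nabla_x$ multiplies this product by $z(x)$, and the coefficients of the product span all polynomials in the counts. Hence

$$\mathbb E_1P-\mathbb E_0P=\sum_{n=1}^D\frac1{n!}\langle m_n,\mathbb E_0\nabla^nP\rangle.$$

Apply the Fock identity to the conditional expectation of $P$ given the immigrants at the leaves. It gives $\mu^n\|\mathbb E_0\nabla^nP\|^2\le n!\operatorname{Var}_0P$. Since $hT\theta^{2h}\le1$, it now suffices to prove $\|\kappa_j\|\le C_j\sqrt{hT}\,\theta^h$.

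**Step 2: One subtree.** Let $x$ be a set of events at $u\in U$, and let $n_y$ count its descendants at a node $y$ of height one. Given these descendants, its observed descendants are Poisson with some intensity $\zeta$. Their $r$th factorial moment density is thus $\mathbb E\zeta^{\otimes r}$. With an independent copy $\zeta'$,

$$\|\mathbb E\zeta^{\otimes r}\|^2=\mathbb E\langle\zeta,\zeta'\rangle^r\le C_r\sum_{y_1,\dots,y_r}\big(\mathbb E[n_{y_1}\cdots n_{y_r}]\big)^2.$$

Suppose the paths from $u$ to $y_1,\dots,y_r$ cover $e$ edges. Their union has at most $2r$ unbranched segments. Applying (2) to each segment, from the bottom up, gives $\mathbb E[n_{y_1}\cdots n_{y_r}]\le C_r|x|^ra^e$.

In the sum of $a^{2e}$, the first path contributes $\theta^{h-3}$. Each later path contributes a factor at most $r\sum_{i\ge0}\theta^i$. Thus $\|\mathbb E\zeta^{\otimes r}\|\le C_r|x|^r\theta^{h/2}$.

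**Step 3: Cancellation.** We have $\kappa_j=\mu\int_{-h}^TK_t\,dt$. Here $K_t$ is the difference between the two trees of the $j$th factorial moment densities of the observed family of a top immigrant at time $t$, summed over the top nodes.

As in Appendix C, $K_t$ vanishes when all its arguments lie below one node of $U$. Elsewhere, conditionally on $(x_u)$, each density is a tensor product of at least two densities from Step 2. Hence $\|K_t\|\le C_j\theta^h$. Finally, $K_t$ and $K_{t'}$ have disjoint supports when $|t-t'|>h$. So $\|\kappa_j\|^2\le C_jh(T+h)\theta^{2h}$, as required. ∎

## E Proof of Theorem 4.4

In E.1–E.3, the constants $c,C$ depend only on $a,b,w$.

### E.1 Detectors

Fix an integer $K$ with $a(ab)^K>1$. Let $\ell_2$ be a large integer, and put $\ell_1=K\ell_2$ and $\ell=\ell_1+\ell_2$. Define

$$B=b^{\ell_1},\quad \rho=a^{\ell_2},\quad \Lambda=Ba^\ell,\quad \eta=a^{2\ell},\quad \varepsilon=a^{\ell/2}.$$

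Then $\Lambda$ grows exponentially in $\ell$. We measure time in units of $\ell$, so the total delay across $\ell$ edges is at most one.

For a node $v$, call its $B$ descendants $\ell_1$ steps lower *relays*. Below each relay choose one node a further $\ell_2$ steps down, called its *voter*. The *packet* $X_s$ is the set of descendants at the voter of a relay event at time $s$. It lies in $[s,s+1]$. By (2), it is nonempty with probability between $c\rho$ and $\rho$, and $\mathbb E|X_s|^r\le C_r\rho$.

Let $V$ be the number of relays reached by one event at $v$. By (2), $\mathbb EV\ge c(ab)^{\ell_1}$ and $\mathbb EV^2\le C(ab)^{2\ell_1}$. The Paley–Zygmund inequality gives constants $c_1,\pi_0>0$, independent of $\ell$, with

$$\mathbb P\big(V\ge c_1(ab)^{\ell_1}\big)\ge2\pi_0.\tag{9}$$

Put $Q(s)=\min(1,e^{21-|s|})$, and $Q(x)=\sum_{s\in x}Q(s)$ for a configuration $x$. A shift by $t$ changes this weight by a factor at most $e^{|t|}$.

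A *detector* at $v$ is a $\{0,1\}$-valued function of a seed and the leaf events below $v$, nondecreasing in the events. Its *response* $F(x)$ is the probability that it equals one when $N_v=x$.

**Lemma E.1 (Detectors at Every Depth).** *For $\ell$ large and then $\mu$ small, there is a detector at every height divisible by $\ell$ whose response satisfies:*

- *(D1) $F(\{s\})\ge\pi_0$ for $s\in[0,2]$.*
- *(D2) $F(x)\le\eta+\ell^{-4}Q(x)^5$ if $x$ avoids $(-21,6)$ or avoids $(-6,21)$.*

At a leaf, the indicator of an event in $[0,2]$ has both properties. We prove the induction step in E.2 and E.3.

### E.2 Construction and Proof of (D1)

Suppose the voters of $v$ have detectors whose response $F$ satisfies (D1) and (D2). For a configuration $y$, put

$$q_y(s)=\mathbb E[F(X_s+y);\ X_s\ne\emptyset].$$

By (D1), $q_\emptyset\ge c\rho$ on $[0,1]$. Each $q_y$ is also $C\ell\rho$-Lipschitz. Indeed, the children of the relay event whose families reach the voter form a Poisson process of total mass at most $\rho$. Its intensity is proportional to the rescaled decay function, whose variation is at most $C\ell$.

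We define a *right test* by distinguishing two cases.

- **Case 1.** There are $d\in[3,12]$ and $y$ with $Q(y)\le\varepsilon$ and $q_y(d)\ge\rho/\ell$. Fix such a pair.
- **Case 2.** There is no such pair. Set $d=0$ and $y=\emptyset$.

In Case 1 the detector responds too far to the right, and we exploit this by shifting it. In Case 2 it is already well localized on that side. Define

$$m=\tfrac12c_1(ab)^{\ell_1}\int_d^{d+1}q_y(s)\,ds.$$

The Lipschitz bound gives $m\ge c\Lambda\ell^{-3}$ in Case 1. In Case 2, $m\ge c\Lambda$.

For a voter $u$, shift its leaf events forward by $t$, add simulated descendants of the configuration $y$ placed at $u$, and apply its detector. Call the result $f_u(t)$. Given $N_u=x$, its mean is $F$ evaluated at the union of $y$ and the shifted $x$. Seeds are independent across voters.

The *vote* of $u$ is $\int_{d-3}^{d+1}f_u(t)\,dt\in[0,4]$. The right test fires if the sum $S$ of the votes is at least $m$. The *left test* is defined in the same way, with $[-12,-3]$ replacing $[3,12]$. The new detector equals one when both tests fire.

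To prove (D1), place one event at $v$ in $[0,2]$, and condition on all relay events. The votes are then independent. A reached relay has an event in $[0,3]$, so by monotonicity its vote has mean at least $\int_d^{d+1}q_y$. On the event in (9), $S$ has conditional mean at least $2m$. By Chernoff's bound, each test then fails with probability at most $e^{-cm}\le1/4$. Both fire with probability at least $\pi_0$.

### E.3 Proof of (D2)

Let $N_v=x$ avoid $(-21,6)$. We bound the probability that the right test fires. We may assume $Q(x)\le\ell$, since otherwise (D2) is trivial.

We use only two facts about the shifts. They satisfy $|t|\le15$, and after shifting, the relay and voter descendants of an event at time $s$ lie within distance $3$ of $s+d$. The reflected argument therefore handles the left test when $x$ avoids $(-6,21)$.

**Step 1: Background events.** Let $z_u$ be the events at a voter $u$ that do not descend from $x$. Then $\mathbb EQ(z_u)\le C\ell\mu$. For $\mu$ small in terms of $\ell$, with probability at least $1-\eta/2$ we have $e^{15}Q(z_u)\le\varepsilon/2$ at every voter. Condition on such configurations, which are independent of the descendants of $x$.

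Write $x=x'+x''$, where $x'=\emptyset$ in Case 1 and $x'=x\cap[6,9)$ in Case 2. Let $S'$ be the total vote of the voters reached by $x'$. Let $S''$ be the sum of all votes when the families of $x'$ are removed. Then $S\le S'+S''$.

**Step 2: Distant events.** After shifting, all descendants of $x''$ at voters lie outside $(-6,6)$. Let $Q_g$ be the weight of the descendants of $x''$ at the relay $g$. Minkowski's inequality and (2) give

$$\|Q_g\|_r\le C_rQ(x),\qquad \Big\|\rho\sum_gQ_g\Big\|_5\le C\Lambda Q(x).\tag{10}$$

Fix an integer $r\ge5$ with $b^Ka^r<1$, so that $B\rho^r$ is exponentially small in $\ell$. Then

$$\mathbb P\big(\max_g\rho Q_g>\ell^{-4}\big)\le CB\rho^r\ell^{4r}Q(x)^r\le C\ell^{-5}Q(x)^5.$$

Condition on relay events for which every $\rho Q_g\le\ell^{-4}$. At a given shift, the input to the detector below $g$ consists of independent packets, the background and $y$. The last two have total weight at most $2\varepsilon<1$, so they avoid $(-21,21)$.

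The induction hypothesis (D2) thus applies unless packets meet both $(-21,-6]$ and $[6,21)$. This requires two different nonempty packets, each from a relay event of weight at least $e^{-16}$. Its probability is at most $C(\rho Q_g)^2\le C\ell^{-4}\rho Q_g$.

For $1\le j\le5$, the weight of a shifted packet $X_s$ has $j$th moment at most $C\rho Q(s)$. Expanding the fifth power and using $\rho Q_g\le1$, the total input weight has fifth moment at most $C\varepsilon^5+C\rho Q_g$. Since $\varepsilon^5\le\eta$, the conditional mean of $S''$ is at most

$$CB\eta+C\ell^{-4}\rho\sum_gQ_g.$$

The first term equals $C\Lambda a^\ell$, which is at most $m/8$ for large $\ell$. By (10) and $m\ge c\Lambda\ell^{-3}$, the second exceeds $m/8$ with probability at most $C\ell^{-5}Q(x)^5$. The votes are conditionally independent, so Chernoff's bound gives

$$\mathbb P(S''\ge m/2)\le e^{-cm}+C\ell^{-5}Q(x)^5.\tag{11}$$

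**Step 3: Nearby events.** Suppose $n=|x'|\ge1$. Then we are in Case 2, so $m\ge c\Lambda$, and $n\le Q(x)\le\ell$. Let $n_g$ count the descendants of $x'$ at the relay $g$.

Call a voter *clean* if exactly one of these relay events sends it a nonempty packet, and the descendants of $x''$ at the voter have weight at most $e^{-15}\varepsilon/2$. The families of $x'$ and $x''$ are independent. Hence the expected number of reached voters that are not clean is at most

$$B\Big(\rho^2\,\mathbb En_g^2+na^\ell\cdot\frac{Ca^\ell Q(x)}{\varepsilon}\Big)\le C\Lambda\ell^2(\rho+a^{\ell/2}).$$

Their votes total $m/4$ or more with probability at most $C\ell^{-5}$.

Now condition on the descendants of $x'$ at relays and of $x''$ at voters. The votes multiplied by the indicators of cleanness are independent. After shifting, the relay events from $x'$ lie in $[3,12]$. The rest of the input to a clean voter has weight at most $\varepsilon$. By the definition of Case 2, the clean votes have total conditional mean at most $4(\rho/\ell)\sum_gn_g$.

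By (2), this exceeds $m/8$ with probability at most $C\ell^{-5}n^5$. Otherwise, Chernoff's bound shows that the clean votes total less than $m/4$, except with probability $e^{-cm}$. Since $Q(x)\ge n\ge1$, the bound (11) also holds for $S'$.

Combining the three steps,

$$\mathbb P(S\ge m)\le\eta/2+2e^{-cm}+C\ell^{-5}Q(x)^5\le\eta+\ell^{-4}Q(x)^5$$

for large $\ell$, because $m$ grows exponentially in $\ell$. No constant depends on the height, so one choice of $\ell$ and $\mu_0$ serves every induction step. This proves Lemma E.1. ∎

### E.4 Recovering the Tree

For $v$ of height $k$, let $f_v$ be the detector at a fixed node $u$ of height $\ell\lfloor k/\ell\rfloor$ in its subtree. Each induction step widens the data window by at most $30$ rescaled units, so the window has length $O(h)$. Thus $f_v$ is a surrogate.

Property (D2) implies $F(x)\le\eta+Q(x)$ for every $x$, since a configuration with $Q(x)<1$ avoids $(-21,21)$. Hence, for $\ell$ large and $\mu_0$ small,

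$$\mathbb Ef_v\le\eta+C\ell\mu\le\pi_0/2.$$

Add an event to the parent of $v$ at a time $s\in[0,1]$. With probability at least $ca^\ell$ it has a descendant at $u$, which necessarily lies in $[0,2]$. By (D1) and monotonicity, the detector then fires with probability at least $\pi_0$. Otherwise its law is unchanged. So $g_k(s)\ge ca^\ell\pi_0/2$ on this interval.

It follows that $I_k$ is bounded below independently of $k$ and $h$. Since $f_v^4\le1$, Lemma 5.1 applies with constant $R$ and gives $T^*=O(h^2)$. ∎
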